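# A Sharp Fuk–Nagaev Inequality for Strongly Mixing Vectors and the Exact Dimension Limit of the Structural-Factor BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many series the trend and seasonal step of Gao and Tsay's structural-factor approach can handle. Suppose the $p$ irregular components have bounded $2\gamma$-th moments and are jointly strongly mixing at rate $k^{-a}$, where $\gamma>1$ and $a>\gamma/(\gamma-1)$. For $p$ at least a small power of the sample size $T$, we prove a Fuk–Nagaev inequality for the largest of the $p$ sums. It replaces the factor $p$ of the union bound by $p^{(a+1)/(a+2\gamma)}$, and an example attains it up to a constant.

We then study the maximum of the marginal BIC selectors with penalty factor $\ell_T=T^{o(1)}$, when the variances are bounded away from zero and the search range allows a superfluous harmonic. Under Gao and Tsay's own assumptions, for which $\gamma>2$, consistency is guaranteed if and only if $p=o(T^{\gamma/(2\gamma-2)}\ell_T^{\gamma})$. Their consistency theorem therefore holds for $p=O(T^{1/2})$, but it can fail for $p=o(T)$, even when the irregular components are mutually independent and serially uncorrelated.

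## 1 Introduction

Large panels of environmental and economic series are usually adjusted for trend and seasonality before their common dynamics are modeled. Gao and Tsay (2019) fit a polynomial and a trigonometric sum to each series and select the two orders by a marginal Bayesian information criterion (BIC). They then use the largest selected orders for the whole panel, a rule that Guo, Wang and Yao (2016) used for banded autoregressions.

Theorem 2 of Gao and Tsay asserts consistency as $T,p\to\infty$, under finite moments and a summability condition on the strong mixing coefficients. It states no growth condition on $p$. However, one overfitted series is enough to spoil a maximum. The admissible dimension thus depends on the tail of the largest of $p$ dependent, heavy-tailed sums.

The standard bound for this tail applies a scalar Fuk–Nagaev inequality to each series and adds the results. With $m$ moments and mixing rate $k^{-a}$, the inequality of Rio (2017, Chapter 6) gives, for deviations $x$ beyond the Gaussian range and apart from logarithms,

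$$p\,T x^{-m\kappa},\qquad \kappa=\frac{a+1}{a+m}<1. \tag{1.1}$$

Coordinatewise bounds of this kind are used by Chang, Guo and Yao (2018) and, for $\tau$-mixing, by Babii, Ghysels and Striaukas (2024).

Better dependence on $p$ is available under other assumptions. Zhang and Wu (2017) use functional dependence measures, and the mixing results of Chang, Chen and Wu (2024) and Hill (2025) assume exponential-type tails and mixing rates. Under $\beta$-mixing, the coupling of Berbee (1979) replaces whole blocks of vectors by independent ones. But $\beta$-mixing coefficients can approach one as $p$ grows, even for independent Gaussian autoregressions (Han and Wu, 2019), and strong mixing admits no dimension-free coupling (Dehling, 1983). We know of no earlier result that gives the correct power of $p$ in (1.1) for strongly mixing vectors.

We find that power and derive its consequences.

1. For $p\ge T^c$, the factor $p$ in (1.1) can be replaced by $p^{\kappa}$, with no logarithmic loss. The resulting bound is attained up to a constant (Theorems 1 and 2).
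2. Under Assumptions 1–3 below, and when a superfluous harmonic is among the candidates, we obtain a necessary and sufficient growth condition on $p$ for the BIC to be consistent over the whole class (Theorem 3). Under Gao and Tsay's mixing condition the critical exponent is $\gamma/(2\gamma-2)$, whereas (1.1) reaches only $1/(2\gamma-3)$.
3. Geometric mixing allows every polynomial dimension. With the recommended penalty, stretched-exponential mixing does not (Theorem 4).

Section 2 describes the selectors and the example. Section 3 states the results, Section 4 compares the exponents, and Section 5 concludes. Complete proofs follow as Supporting Information.

We write $\|u\|_q$ for the $\ell_q$ norm of a vector, $\|u\|=\|u\|_2$, and $n=p\vee T$. The letter $C$ denotes constants that do not depend on $p$, $T$ or $x$.

## 2 Methodology

### 2.1 The Setting and the Selectors

For $1\le i\le p$ and $1\le t\le T$, we observe

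$$y_{it}=\sum_{j=0}^{d_0}\theta_{ij}(t/T)^j+\sum_{j=1}^{k_0}\{\beta_{ij}\cos(\rho_jt)+\beta'_{ij}\sin(\rho_jt)\}+\eta_{it},$$

where $\rho_j=2\pi j/s$ and the period $s$ is fixed and known. Using $t/T$ in place of $t$ changes no fitted value. The candidate orders are $1\le k\le\bar k$ and $1\le d\le\bar d$, with $\bar k\le s/2-1$ and $\bar d$ fixed. They include $(k_0,d_0)$.

Let $\mathrm{RSS}_i(k,d)$ be the residual sum of squares of series $i$. Gao and Tsay's criterion is

$$\mathrm{BIC}_i(k,d)=\log\frac{\mathrm{RSS}_i(k,d)}{T}+\frac{(k+d)\ell_T}{T},\qquad \ell_T=C_T\log n,$$

where $C_T\to\infty$. They recommend $C_T=\log\log T$. If $(\hat k_i,\hat d_i)$ minimizes $\mathrm{BIC}_i$, the selected orders are $\hat k=\max_i\hat k_i$ and $\hat d=\max_i\hat d_i$.

Let $D$ be the design matrix of the largest model and $\Pi$ the projection onto its columns. Let $\boldsymbol\theta_i$ be the coefficient vector of series $i$ in that model, $\hat{\boldsymbol\theta}_i$ its least squares estimator, and $e_i=(\eta_{i1},\dots,\eta_{iT})^{\rm T}$. The entries of $D$ lie in $[-1,1]$. Riemann sums and summation by parts give

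$$Q_T:=D^{\rm T}D/T\to Q=\mathrm{diag}(Q_1,I_{2\bar k}/2), \tag{2.1}$$

where $Q_1$ is a positive definite Hilbert matrix. Hence

$$T\|\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i\|^2\asymp\|\Pi e_i\|^2\asymp T^{-1}\|D^{\rm T}e_i\|^2. \tag{2.2}$$

### 2.2 A Process with Rare Bursts

All our lower bounds use one construction. Its parameters are a length $L$, a height $H$, a rate $\lambda$ and a frequency $\rho$, which may depend on $(p,T)$.

For $i\le p$ and $u\in\mathbb Z$, let $N^+_{iu}$ and $N^-_{iu}$ be independent Poisson variables with mean $\lambda/(2p)$. Put

$$\zeta_{it}=H\sum_{l=0}^{L-1}\cos(\rho l)\,(N^+_{i,t-l}-N^-_{i,t-l}),\qquad \eta_{it}=\zeta_{it}+G_{it}. \tag{2.3}$$

Each Poisson point starts a burst of length $L$ in one series. The $G_i$ are mutually independent, centered, stationary Gaussian series, independent of the Poisson variables. We use two versions.

* In the *plain version*, the $G_{it}$ are i.i.d. $N(0,1)$.
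* In the *whitened version*, $G_i$ has spectral density $1-f$. Here $f$ is the spectral density of $\zeta_i$, normalized so that unit white noise has density one. We have $0\le f\le\varphi:=\lambda(HL)^2/p$, and we require $\varphi\le1/2$.

Both versions are strictly stationary and have independent components. The whitened version is serially uncorrelated with covariance matrix $I_p$. It therefore follows Gao and Tsay's factor model with no factors and the identity transformation.

For a single slowly mixing series, rare long excursions are a known source of large deviations; see Dedecker, Gouëzel and Merlevède (2018). Here the excursions are spread over $p$ series, which divides their contribution to each moment by $p$.

## 3 Theoretical Properties

Let $\alpha(k)$ be the strong mixing coefficient of the whole vector process. It is the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $t$, all events $E$ determined by times up to $t$, and all events $F$ determined by times from $t+k$ on. Fix $\gamma>1$.

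**Assumption 1.** For some constants $A>0$ and $a>\gamma/(\gamma-1)$, $\alpha(k)\le Ak^{-a}$ for all $k\ge1$.

**Assumption 2.** For all $i$ and $t$, $E\eta_{it}=0$, $E\eta_{it}^2\ge1$ and $E|\eta_{it}|^{2\gamma}\le C_1$. The constant $C_1$ exceeds the $2\gamma$-th absolute moment of $N(0,1)$.

Gao and Tsay's Theorem 2 has no lower bound on the variances. We add one because the BIC is scale invariant, so a moment bound alone would not restrict it. The value one is only a normalization.

The main inequality does not require stationarity.

**Theorem 1.** *Fix $m>2$, $a>m/(m-2)$, $q\in[m,\infty)$, $c\in(0,1]$ and $A,C_1>0$. Put $\kappa=(a+1)/(a+m)$. Let $X_1,\dots,X_T$, $T\ge2$, be centered random vectors in $\mathbb R^p$ such that*

$$\alpha(k)\le Ak^{-a},\qquad E|X_{it}|^m\le C_1,\qquad E\|X_t\|_q^m\le\Lambda,$$

*where $\Lambda\ge n^c$. There is a constant $K$, depending only on the fixed parameters, such that*

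$$P\Big(\Big\|\sum_{t=1}^TX_t\Big\|_\infty>x\Big)\le K\,T\Big(\frac{\Lambda}{x^m}\Big)^{\kappa}\qquad\text{for all }x\ge K\sqrt{T\log n}.$$

If $p\ge T^c$, we may take $q=m$ and $\Lambda=(C_1\vee1)p$. This turns (1.1) into $p^\kappa Tx^{-m\kappa}$. Larger values of $q$ give bounds in terms of the envelope, since $E\|X_t\|_q^m\le p^{m/q}E\|X_t\|_\infty^m$.

The proof does not couple vectors. It shows that the large coordinates of two separated partial sums form nearly orthogonal vectors. Their $q$-th powers therefore nearly add, and this can be iterated over a binary tree of time intervals.

From now on $m=2\gamma$, and

$$b=\gamma-\frac1\kappa=\frac{a\gamma-a-\gamma}{a+1}>0,\qquad \Psi=T\Big(\frac p{x^m}\Big)^\kappa .$$

The next theorem shows that the inequality is sharp and gives the uniform error of least squares.

**Theorem 2.** *(i) There is $c_0>0$ with the following property. Whenever $T\ge4^{a+1}$, $p\ge1$ and $\Psi\ge4^{a+1}T^{-a}$, some process (2.3) satisfies Assumptions 1–2 and*

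$$P\Big(\max_i\Big|\sum_{t=1}^T\eta_{it}\Big|>x\Big)\ge c_0\min(1,\Psi).$$

*(ii) Under Assumptions 1–2,*

$$\max_{i\le p}\|\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i\|=O_p\Big(\sqrt{\frac{\log n}{T}}+p^{1/m}\,T^{-\frac{a(m-1)}{m(a+1)}}\Big).$$

*If $p\ge T^c$ for some $c>0$, then $O_p$ cannot be replaced by $o_p$ over this class.*

Joint mixing is essential in Theorem 1. To see this, take $p$ independent copies of the process that part (i) provides in dimension one. Each series satisfies Assumption 1 on its own, and the tail of the maximum is at least of order $\min(1,pTx^{-m\kappa})$. No argument that uses only marginal mixing can therefore improve the power of $p$ in (1.1).

For order selection we need a condition on the signal.

**Assumption 3.** $C_T\to\infty$ and $\ell_T=T^{o(1)}$. Both $\max_i\theta_{id_0}^2$ and $\max_i(\beta_{ik_0}^2+\beta_{ik_0}'^{\,2})$ are of larger order than $\ell_T/T$.

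The signal condition is weaker than Gao and Tsay's, which is imposed on every series.

**Theorem 3.** *Let Assumption 3 hold.*

*(i) Under Assumptions 1–2, $P(\hat k=k_0,\hat d=d_0)\to1$ if*

$$p=o(T^{b}\ell_T^{\gamma}). \tag{3.1}$$

*More generally, it suffices that $p\le T^{O(1)}$ and $\sup_tE\|\eta_t\|_q^{2\gamma}=o(T^b\ell_T^\gamma)$ for some fixed $q\ge2\gamma$.*

*(ii) Let $k_0<\bar k$, and suppose $p/(T^b\ell_T^\gamma)$ is bounded away from zero along a sequence of sample sizes. Then some processes (2.3) satisfy Assumptions 1–2 and have $\liminf P(\hat k=\bar k)>0$ along that sequence, whatever the regression coefficients. If the ratio tends to infinity, then $P(\hat k=\bar k)\to1$. If $\gamma>2$ and $a\ge\gamma/(\gamma-2)$, the whitened version can be used.*

Thus (3.1) is exact, including its logarithmic factor. We next specialize to Gao and Tsay's mixing condition, read with a bound that is uniform in $p$.

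**Corollary 1.** *Let $\gamma>2$, $k_0<\bar k$ and $A>0$, and let Assumption 3 hold. The selectors are consistent for every sequence of processes satisfying Assumption 2 and $\sum_k\alpha(k)^{1-2/\gamma}\le A$ if and only if*

$$p=o\big(T^{\gamma/(2\gamma-2)}\,\ell_T^{\gamma}\big).$$

*The condition remains necessary for strictly stationary, serially uncorrelated noise with independent components and covariance matrix $I_p$.*

The exponent lies strictly between $1/2$ and $1$. Gao and Tsay's Theorem 2 is therefore valid throughout the range $p=o(T^{1/2})$ used in their factor analysis. It is false without a growth condition, and $p=o(T)$ is not enough.

As $a\to\infty$, the exponent $b$ increases only to $\gamma-1$. The restriction disappears at the geometric rate.

**Theorem 4.** *Let Assumptions 2–3 hold, and replace Assumption 1 by $\alpha(k)\le A\exp(-ak^\iota)$ with $a,A>0$.*

*(i) If $\iota=1$, the selectors are consistent whenever $p\le T^{O(1)}$.*

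*(ii) If $0<\iota<1$, $k_0<\bar k$, $C_T=\log\log T$ and $p=\lceil T^{\gamma-1}\rceil$, then $P(\hat k=\bar k)\to1$ for some processes in this class.*

Part (i) reflects self-normalization, which is familiar for independent data (Jing, Shao and Wang, 2003). A burst of length $L$ can reduce $\log\mathrm{RSS}_i$ only by order $L/T$, whatever its height. It can therefore overcome the penalty only when $L\gtrsim\ell_T$, and geometric mixing excludes such bursts.

**Remark 1.** Heavy tails in finitely many common factors do not cause the polynomial limit. Suppose $\eta_{it}=v_i^{\rm T}f_t+\varepsilon_{it}$ satisfies Assumptions 1–2, with bounded loadings $v_i$. Let $f_t$ have fixed dimension and bounded $2\gamma$-th moments, and let the $\varepsilon_{it}$ have uniformly bounded moments of each order. Then $E\|\eta_t\|_q^{2\gamma}\le C_qp^{2\gamma/q}$ for every $q\ge2\gamma$. Theorem 3(i) thus covers every polynomial $p$.

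**Remark 2.** Theorem 1 also applies to sample autocovariances. Let $\gamma>2$ and $a>\gamma/(\gamma-2)$, and fix a lag $k$. Let $X_t$ list the $p^2$ centered products $\eta_{it}\eta_{j,t-k}$. The Cauchy–Schwarz inequality gives $E\|X_t\|_{2\gamma}^{\gamma}\le Cp$.

Apply Theorem 1 with moment order $\gamma$ and $q=2\gamma$. It yields $\|T^{-1}\sum_tX_t\|_\infty=O_p\{(\log T/T)^{1/2}\}$ for $p=O(T^{b'})$, where $b'=\gamma/2-(a+\gamma)/(a+1)$. The union bound reaches only the fraction $(a+1)/\{2(a+\gamma)\}$ of this exponent.

## 4 Numerical Comparison

The bound (1.1) allows $p$ up to about $T^{\kappa b}$, while the true limit is about $T^b$. The table evaluates these formulas; no simulation is involved. Its first four rows correspond to Corollary 1, where $a=\gamma/(\gamma-2)$.

| Moments $2\gamma$ | Mixing exponent $a$ | Union bound $\kappa b$ | Exact exponent $b$ |
|---|---|---|---|
| 6 | 3 | 1/3 | 3/4 |
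| 8 | 2 | 1/5 | 2/3 |
| 12 | 3/2 | 1/9 | 3/5 |
| 20 | 5/4 | 1/17 | 5/9 |
| 8 | 4 | 2/3 | 8/5 |

In the last row the BIC can handle many more series than observations, which the union bound does not reveal. In the first row, the bursts that defeat it have length and height $T^{1/4}$, up to logarithms.

## 5 Concluding Remark

Under polynomial strong mixing and finite moments, we obtained the exact power of the dimension in the Fuk–Nagaev inequality. This gives the exact range of validity of the structural-factor BIC.

The lower bounds concern sample sums, least squares and the BIC. They are not minimax bounds over all procedures, and robust fits may do better. We have also kept the period and the search range fixed, and we do not claim the sharp tail bound when $p$ grows more slowly than every power of $T$.

## Supporting Information: Proofs

We use Bernstein's inequality and three standard facts; see Bradley (2005) and Rio (2017).

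* **(F1)** If $\sigma(X)$ and $\sigma(Y)$ have mixing coefficient $\alpha_0$, then $|\mathrm{Cov}(X,Y)|\le4\alpha_0\|X\|_{L^\infty}\|Y\|_{L^\infty}$ and $|\mathrm{Cov}(X,Y)|\le C\alpha_0^{1-2/m}\|X\|_{L^m}\|Y\|_{L^m}$.
* **(F2)** The mixing coefficients of a pair of independent processes are at most the sums of their separate coefficients.
* **(F3)** The mixing coefficient between two jointly Gaussian families is at most the supremum of the correlations between their linear combinations (Kolmogorov and Rozanov, 1960).

By (F1), under the conditions of Theorem 1, a sum of $l$ terms of one coordinate has variance at most $Cl$.

We say that a finite sequence has *cut coefficient* at most $\alpha_0$ if the mixing coefficient between every initial segment and the remaining terms is at most $\alpha_0$.

### A.1 Three lemmas

The first lemma is a normalized form of the Hilbert space covariance inequality of Dehling and Philipp (1982). We prove it through Grothendieck's sign identity. Put $\cos(u,v)=\langle u,v\rangle/(\|u\|\|v\|)$, with value zero if $u$ or $v$ vanishes.

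**Lemma 1.** *Let $u,v$ be random vectors with nonnegative entries and mixing coefficient at most $\alpha_0$. If $P(u_i>0)\le\nu$ and $P(v_i>0)\le\nu$ for all $i$, then $E\cos(u,v)\le7(\alpha_0+\nu)$.*

*Proof.* Let $X=u/\|u\|$ and $Y=v/\|v\|$, with $0/0=0$. For an independent standard Gaussian vector $g$,

$$E_g\{\mathrm{sgn}\langle g,X\rangle\,\mathrm{sgn}\langle g,Y\rangle\}=\frac2\pi\arcsin\langle X,Y\rangle .$$

For fixed $g$, the two signs have covariance at most $4\alpha_0$. Let $Y'$ be a copy of $Y$ independent of $X$. Since $z\le\arcsin z\le\pi z/2$ on $[0,1]$,

$$E\langle X,Y\rangle\le2\pi\alpha_0+E\arcsin\langle X,Y'\rangle\le2\pi\alpha_0+\frac\pi2\langle EX,EY\rangle .$$

By the Cauchy–Schwarz inequality, $\|EX\|^2\le\sum_iP(u_i>0)EX_i^2\le\nu$. The same bound holds for $Y$. ∎

The second lemma is the main step. Dyadic recursions for mixing sums go back at least to Ibragimov (1975). Separating one large part from two simultaneously large parts is in the spirit of Hoffmann-Jørgensen (1974).

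**Lemma 2.** *Let $U_1,\dots,U_{2^J}$ be random vectors in $\mathbb R^p$ with cut coefficient at most $\alpha_0$. Write $S(I)=\sum_{l\in I}U_l$. For $r\ge1$ put*

$$Z_j=\Big(\sum_{I}\|S(I)\|_r^r\Big)^{1/r},$$

*where $I$ runs over the dyadic intervals of length $2^j$. Suppose $x_j\ge0$ and $P(|S_i(I)|>x_j)\le2^j\nu$ for all such $I$, all $i$ and all $j<J$. Let $\epsilon_j>0$. Then, outside an event of probability at most*

$$7\cdot2^J\sum_{j<J}\frac{2^{-j}\alpha_0+\nu}{\epsilon_j},$$

*we have*

$$Z_{j+1}\le(1+\epsilon_j^{1/r})Z_j+(2^Jp)^{1/r}x_j\qquad\text{for all }j<J.$$

*Proof.* Let $S'$ and $S''$ be the sums over the two halves of a dyadic interval of length $2^{j+1}$. Put

$$u_i=|S_i'|^{r/2}1\{|S'_i|>x_j\},\qquad v_i=|S_i''|^{r/2}1\{|S''_i|>x_j\}.$$

By Lemma 1 and Markov's inequality, $\cos(u,v)>\epsilon_j$ has probability at most $7(\alpha_0+2^j\nu)/\epsilon_j$. Summing over all intervals gives the stated exceptional probability.

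Outside the exceptional event,

$$\sum_i\min(|S_i'|,|S_i''|)^r\le px_j^r+\langle u,v\rangle\le px_j^r+\epsilon_j(\|S'\|_r^r+\|S''\|_r^r).$$

We always have $\sum_i\max(|S_i'|,|S_i''|)^r\le\|S'\|_r^r+\|S''\|_r^r$. Now bound $|S_i'+S_i''|$ by the maximum plus the minimum, and apply Minkowski's inequality over all intervals and coordinates. ∎

The third lemma is a standard scalar bound, of the type found in Rio (2017, Chapter 6).

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be centered real variables with $|Y_l|\le M$, $\sum_l\mathrm{Var}(Y_l)\le v$ and cut coefficient at most $\alpha_0$. For $z\ge M$,*

$$P\Big(\Big|\sum_lY_l\Big|>2z\Big)\le2\exp\Big(-\frac{z^2}{2v+Mz}\Big)+8N\alpha_0 .$$

*Proof.* Let $\psi(y)=\min\{1,(|y|/z-1)_+\}$. Let the $Y_l^*$ be copies of the $Y_l$, independent of each other and of the original sequence. With $R=\sum_{j<l}Y_j+\sum_{j>l}Y_j^*$,

$$E\psi(R+Y_l)-E\psi(R+Y_l^*)=\int_{-M}^M\mathrm{Cov}\{\psi'(R+y),1(Y_l>y)\}\,dy .$$

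Condition on the starred variables and apply (F1). The right side is at most $8M\alpha_0/z\le8\alpha_0$. Summing over $l$ gives

$$E\psi\Big(\sum_l Y_l\Big)\le P\Big(\Big|\sum_l Y_l^*\Big|>z\Big)+8N\alpha_0 .$$

Bernstein's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1: reductions.** We may assume $T(\Lambda/x^m)^\kappa\le1$. Put

$$L=\lceil(x^m/\Lambda)^{1/(a+m)}\rceil,\qquad\tau=TL^{-a-1}.$$

Then $\tau\le T(\Lambda/x^m)^\kappa\le1$ and $\Lambda/x^m\le CL^{-a-m}$. It suffices to bound the probability by $C\tau$.

Markov's inequality gives the bound $T^m\Lambda/x^m\le C(T/L)^{m-1}\tau$. This settles the case $L\ge T$ and the case where $n$ is bounded. We now assume that $L<T$ and that $n$ is large.

**Step 2: truncation.** Split $\{1,\dots,T\}$ into $N=\lceil T/L\rceil\le2T/L$ consecutive blocks of length $L$, the last possibly shorter. Let $U_1,\dots,U_N$ be the block sums. Then

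$$E\|U_l\|_q^m\le L^m\Lambda\le Cx^mL^{-a}. \tag{A.1}$$

Put $\delta=c/(3m+1)$ and $M=xn^{-3\delta}$. Since $\Lambda\ge n^c$,

$$\frac{E|U_{il}|^m}{M^m}\le\frac{C_1L^mn^{3m\delta}}{x^m}\le CL^{-a}n^{-\delta}=:\nu .$$

For large $n$ we have $N\nu\le C\tau n^{-\delta}\le1$. Define

$$W_{il}=U_{il}1\{|U_{il}|>M\},\qquad V_l=U_l-W_l+EW_l .$$

The $V_{il}$ are centered and bounded by $2M$. Moreover,

$$P(W_{il}\ne0)\le\nu,\qquad E|W_{il}|\le M\nu,\qquad EW_{il}^2\le M^2\nu .$$

In particular $\|\sum_lEW_l\|_\infty\le M\le x/4$. It remains to show that $\|\sum_lW_l\|_\infty\le x/4$ and $\|\sum_lV_l\|_\infty\le x/2$, outside an event of probability $C\tau$.

**Step 3: the large block sums.** Take the $W_l$ whose index has a given parity, and pad them with zeros to a length $2^J\le2N$. Their cut coefficient is at most $AL^{-a}$. Apply Lemma 2 with $r=q$, $x_j=0$ and $\epsilon_j=2^{-\delta j}$. The exceptional probability is at most

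$$CNL^{-a}+CN\nu\,2^{\delta J}\le C\tau .$$

The product $\prod_{j\ge0}(1+2^{-\delta j/q})$ is finite, and $q\ge m$. Outside the exceptional event we therefore have

$$Z_J\le CZ_0\le C\Big(\sum_l\|U_l\|_q^m\Big)^{1/m}.$$

By (A.1), the last expression exceeds $x/8$ with probability at most $CNL^{-a}\le C\tau$. Since $Z_J$ dominates the maximum norm of the sum, adding the two parities gives the required bound.

**Step 4: the truncated block sums.** Put $h=\lceil n^\delta\rceil$. Add the $V_l$ in consecutive groups of $h$ to obtain $Y_1,\dots,Y_{N'}$, where $N'=\lceil N/h\rceil$. Their entries are bounded by

$$M':=2hM\le4xn^{-2\delta}.$$

If $N\le h$, there is nothing more to prove. Otherwise $N'\le2N/h$ and $hL\le2T$.

Each entry of a group sum has variance at most $ChL+2h^2M^2\nu$. Since $N\nu\le1$, the variances of any $2^j$ groups add up, in each coordinate, to at most $C(2^jhL+M'^2)$.

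Take the groups of a given parity, padded to a length $2^J\le2N'$. Their cut coefficient is at most $\alpha_1=A(hL)^{-a}$, and $n^{-a}\le C\alpha_1$. For a sufficiently large constant $K_1$, put

$$x_j=K_1\{(2^jhL\log n)^{1/2}+M'\log n\}.$$

For dyadic intervals of length $2^j$, Lemma 3 gives

$$P(|S_i(I)|>x_j)\le2n^{-a}+8\cdot2^j\alpha_1\le C2^j\alpha_1 .$$

Apply Lemma 2 with $\epsilon_j=n^{-\delta}$ and with $r$ defined by $1+n^{-\delta/r}=2^{\delta/2}$. Then $r$ is a fixed positive multiple of $\log n$. Hence $r\ge1$, $(2^Jp)^{1/r}\le C$ and $Z_0\le CM'$. The exceptional probability is at most

$$CN'\alpha_1n^\delta\log n\le C\tau h^{-a-1}n^\delta\log n\le C\tau .$$

Outside that event, because $\delta<1$ and $2^JhL\le CT$,

$$Z_J\le C2^{\delta J/2}M'+C\sum_{j<J}2^{\delta(J-j)/2}x_j\le C\sqrt{T\log n}+Cxn^{-3\delta/2}\log n .$$

These constants do not depend on $K$. Thus $Z_J\le x/4$ when $K$ and $n$ are large. Adding the two parities completes the proof. ∎

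### A.3 Properties of the example

**Lemma 4.** *Suppose $\lambda L\le1$. Then $E|\zeta_{it}|^m\le C\lambda LH^m/p$. Both versions of (2.3) have $\alpha(k)=0$ for $k\ge L$. For $k<L$, the plain version has $\alpha(k)\le\lambda L$, and the whitened version has $\alpha(k)\le\lambda L+2\varphi$.*

*Proof.* The variable $|\zeta_{it}|/H$ is bounded by a Poisson variable with mean $\lambda L/p\le1$. This gives the moment bound.

The past $\{\zeta_t:t\le0\}$ and the future $\{\zeta_t:t\ge k\}$ are conditionally independent given the Poisson variables with $k-L<u\le0$. There are no such variables if $k\ge L$. Otherwise they all vanish with probability at least $1-\lambda L$. Given these variables, the conditional probability of any event therefore has variance at most $\lambda L$. It follows that the indicators of a past event and a future event have covariance at most $\lambda L$ in absolute value.

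In the whitened version, $G$ is $(L-1)$-dependent. Its covariance operator is $I-F$ with $0\le F\le\varphi I$. Linear combinations over disjoint sets of times thus have correlation at most $\varphi/(1-\varphi)\le2\varphi$. Now apply (F2) and (F3). ∎

We calibrate the parameters as follows. Given $x>0$, a constant $K_0$ and $0<\omega\le\min(\Psi,T)$, take

$$L=\lceil(T/\omega)^{1/(a+1)}\rceil,\qquad\lambda=\varepsilon\omega/T,\qquad H=K_0x/L . \tag{A.2}$$

We have $x^m/p=(T/\Psi)^{1/\kappa}$ and $1/\kappa-1=(m-1)/(a+1)$. Therefore

$$\lambda L\le2^{a+1}\varepsilon L^{-a},\qquad\lambda LH^m/p\le\varepsilon K_0^m . \tag{A.3}$$

By Lemma 4 and Minkowski's inequality, the plain version satisfies Assumptions 1–2 when $\varepsilon\in(0,1)$ is a small enough constant. So does the whitened version, provided $\varphi\le\lambda L$.

### A.4 Proof of Theorem 2

(i) Use the plain version with (A.2), $\rho=0$, $K_0=2$ and $\omega=\min(1,\Psi)$. The hypotheses give $L\le T/2$.

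Consider the event that exactly one burst in the whole panel meets $[1,T]$ and that it lies inside $[1,T]$. Its probability is

$$\lambda(T-L+1)e^{-\lambda(T+L-1)}\ge e^{-2}\varepsilon\omega/2 .$$

On this event, the affected series has $\sum_t\zeta_{it}=\pm2x$. The independent symmetric variable $\sum_tG_{it}$ has the same sign with probability $1/2$.

(ii) For each column $(w_t)$ of $D$, apply Theorem 1 to $X_t=w_t\eta_t$, with $q=m$ and $\Lambda=C_1p\vee T^b$. This gives

$$\max_i\|D^{\rm T}e_i\|=O_p\big(\sqrt{T\log n}+\Lambda^{1/m}T^{1/(m\kappa)}\big).$$

Since $T^{b/m}T^{1/(m\kappa)}=T^{1/2}$, the stated bound follows from (2.2).

When $p\ge T^c$, i.i.d. Gaussian noise attains the first term. Part (i) with $\Psi=1$ attains the second, because $D$ has a constant column. ∎

### A.5 Two lemmas on the BIC

Put $\sigma_i^2=\mathrm{RSS}_i(\bar k,\bar d)/T$ and

$$\Delta_i(k,d)=\frac{\mathrm{RSS}_i(k,d)-\mathrm{RSS}_i(\bar k,\bar d)}{\sigma_i^2\ell_T}=\frac{T}{\sigma_i^2\ell_T}\min_{\boldsymbol\theta}(\hat{\boldsymbol\theta}_i-\boldsymbol\theta)^{\rm T}Q_T(\hat{\boldsymbol\theta}_i-\boldsymbol\theta).$$

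The minimum is over the coefficient vectors of model $(k,d)$. Then

$$\mathrm{BIC}_i(k,d)=\log\sigma_i^2+\log\{1+\Delta_i(k,d)\ell_T/T\}+(k+d)\ell_T/T .$$

Since $\ell_T/T\to0$, comparison with the largest model shows that, for large $T$,

$$\Delta_i(\hat k_i,\hat d_i)\le2(\bar k+\bar d). \tag{A.4}$$

Replacing $Q_T$ by the block diagonal matrix $Q$ splits the minimum into a seasonal part and a trend part. Uniformly in $i$,

$$\Delta_i(k,d)=\{1+o(1)\}\{\Delta_i'(k)+\Delta_i''(d)\},\qquad\Delta_i',\Delta_i''\ge0. \tag{A.5}$$

**Lemma 5.** *Under Assumption 3 and the moment bound of Assumption 2, the selectors are consistent if*

$$\max_i\frac{\|\Pi e_i\|^2}{\|e_i\|^2}=o_p(\ell_T/T).$$

*Proof.* We have $T\sigma_i^2=\|e_i\|^2-\|\Pi e_i\|^2$. By (2.2), both $\Delta_i'(k_0)$ and $\Delta_i''(d_0)$ are $o_p(1)$ uniformly in $i$. Hence (A.4) and (A.5) give, uniformly in $i$,

$$\Delta_i(\hat k_i\wedge k_0,\hat d_i\wedge d_0)\le\Delta_i(\hat k_i,\hat d_i)+o_p(1).$$

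If $\hat k_i>k_0$ or $\hat d_i>d_0$, the model on the left saves at least $\ell_T/T$ in penalty and loses only $o_p(\ell_T/T)$ in fit. Thus $\hat k\le k_0$ and $\hat d\le d_0$ with probability tending to one.

Now take the nonrandom index $i$ that maximizes $\beta_{ik_0}^2+\beta_{ik_0}'^{\,2}$. For this series, $\sigma_i^2=O_p(1)$ and $\|\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i\|^2=o_p(\ell_T/T)$. By Assumption 3, $\Delta_i(k,d)\to\infty$ in probability for every $k<k_0$. Then (A.4) gives $\hat k_i\ge k_0$ with probability tending to one. The trend order is treated in the same way. ∎

**Lemma 6.** *Let $k_0<\bar k$. Take either version of (2.3) with $\rho=\rho_{\bar k}$ and $HL=K_0\sqrt{T\ell_T}$, where $K_0^2=7(\bar k+\bar d)$. If $\ell_T=o(L)$, $L=o(T)$ and $(\lambda T)^2=o(p)$, then*

$$P(\hat k=\bar k)\ge1-e^{-\lambda T/2}-o(1).$$

*Proof.* With probability at least $1-e^{-\lambda T/2}$, some burst lies inside $[1,T]$. The probability that some series has two bursts meeting $[1,T]$ is $O\{(\lambda T)^2/p\}=o(1)$. Condition on Poisson variables for which the first event occurs and the second does not. Let $i$ be a series with a burst inside $[1,T]$.

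The covariance matrix of $G_i$ is at most $I_T$, and $\|\zeta_i\|^2\le H^2L=o(T)$. Hence $\sigma_i^2\le1+o_p(1)$. We also have $\|D^{\rm T}G_i\|=O_p(\sqrt T)$ and $\|D^{\rm T}\zeta_i\|\le CHL$.

Because $0<\rho<\pi$, the two entries of $D^{\rm T}\zeta_i$ that belong to harmonic $\bar k$ have Euclidean norm

$$H\Big|\sum_{l=0}^{L-1}\cos(\rho l)e^{\sqrt{-1}\rho l}\Big|=\{1/2+o(1)\}HL .$$

The true coefficients of this harmonic are zero. By (2.1), their estimates have norm $\{1+o_p(1)\}K_0\sqrt{\ell_T/T}$. By (A.5), with probability tending to one,

$$\Delta_i(k,d)\ge K_0^2/3>2(\bar k+\bar d)\qquad\text{for all }k<\bar k\text{ and all }d.$$

Then (A.4) forces $\hat k_i=\bar k$. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

(i) The first claim is the case $q=2\gamma$ of the second. Put

$$\Lambda=\sup_tE\|\eta_t\|_q^m\vee T^{b/2}.$$

Then $\Lambda\ge n^c$ for some $c>0$, and $\Lambda=o(T^b\ell_T^\gamma)$.

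Fix $\epsilon>0$ and take $x=\epsilon\sqrt{T\ell_T}$. Since $C_T\to\infty$, eventually $x\ge K\sqrt{T\log n}$. Also,

$$T(\Lambda/x^m)^\kappa=\{\epsilon^{-m}\Lambda/(T^b\ell_T^\gamma)\}^\kappa\to0 .$$

Theorem 1 and (2.2) give $\max_i\|\Pi e_i\|^2=o_p(\ell_T)$.

By Assumption 2, there is a constant $B_0$ such that $E\min(\eta_{it}^2,B_0^2)\ge3/4$ for all $i,t$. The centered version of $\min(\eta_{it}^2,B_0^2)/B_0$ is bounded in absolute value by $|\eta_{it}|+E|\eta_{it}|$. Theorem 1 applies to it with $2^mC_1$ and $2^m\Lambda$, so its sums over $t$ are $o_p(\sqrt{T\ell_T})$ uniformly in $i$. Hence $\min_i\|e_i\|^2\ge T/2$ with probability tending to one, and Lemma 5 applies.

(ii) Take $x=\sqrt{T\ell_T}$. Then $\Psi=\{p/(T^b\ell_T^\gamma)\}^\kappa$ is bounded away from zero. Use (A.2) with $\omega=\min(\Psi,\log T)$, and with $\rho$ and $K_0$ as in Lemma 6.

We have $L=T^{1/(a+1)+o(1)}$ and $(\lambda T)^2\le\log^2T=o(p)$. Lemma 6 gives

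$$P(\hat k=\bar k)\ge1-e^{-\varepsilon\omega/2}-o(1),$$

which proves both probability statements.

For the whitened version, note that

$$\frac{\varphi}{\lambda L}=\frac{K_0^2T\ell_T}{pL}\le K_0^2\,T^{a/(a+1)-b}\,\ell_T^{1-\gamma}\,\Psi^{1/(a+1)-1/\kappa}.$$

The exponent of $\Psi$ is negative. The exponent of $T$ is nonpositive exactly when $a(\gamma-2)\ge\gamma$. In that case the ratio tends to zero, so eventually $\varphi\le\lambda L$. ∎

For Corollary 1, put $a=\gamma/(\gamma-2)$, so that $b=\gamma/(2\gamma-2)$. Since $\alpha(k)$ is nonincreasing, $\sum_k\alpha(k)^{1/a}\le A$ implies $\alpha(k)\le A^ak^{-a}$. Sufficiency follows from Theorem 3(i).

For necessity, take the whitened process of Theorem 3(ii). By Lemma 4 and (A.3),

$$\sum_k\alpha(k)^{1/a}\le L(3\lambda L)^{1/a}\le(3\cdot2^{a+1}\varepsilon)^{1/a}.$$

This is at most $A$ for small $\varepsilon$. ∎

### A.7 Proof of Theorem 4

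(i) Fix $u\in(1/m,1/2)$ and put $B=T^u$. Choose an integer $R\ge1$ with $pT^{R(1-mu)}\to0$. Then choose $L=\lceil K\log T\rceil$, with $K$ so large that $pT^R\alpha(L)\to0$. Split time into blocks of length $L$, and let $(w_t)$ be a column of $D$.

Apply Lemma 3 to the odd and even block sums of the centered variables $w_t\eta_{it}1\{|\eta_{it}|\le B\}$, and take a union bound over $i$. The total centering is at most $CTB^{1-m}=o(\sqrt T)$. We obtain

$$\max_i\Big|\sum_tw_t\eta_{it}1\{|\eta_{it}|\le B\}\Big|=O_p(\sqrt{T\log T}).$$

The same argument, applied to $\min(\eta_{it}^2,B_0^2)$, gives $\min_i\|e_i\|^2\ge T/2$ with probability tending to one.

Consider $R$ given blocks of one parity in one series. The probability that each contains a value with $|\eta_{it}|>B$ is at most $(C_1LB^{-m})^R+R\alpha(L)$. Summing over series and choices of blocks gives at most

$$Cp\{T^{R(1-mu)}+T^R\alpha(L)\}\to0.$$

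So, with probability tending to one, every series has at most $2RL$ such values. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2RL}\,\|e_i\|$ to $|\sum_tw_t\eta_{it}|$.

By (2.2), it follows that $\max_i\|\Pi e_i\|^2/\|e_i\|^2=O_p(\log T/T)=o_p(\ell_T/T)$. Lemma 5 applies.

(ii) Use the plain version with $L=\lfloor\{\log T/(2a)\}^{1/\iota}\rfloor$ and $\lambda=(\log\log T)/T$. Take $H$ and $\rho$ as in Lemma 6. Then $\ell_T=o(L)$.

For large $T$,

$$\lambda L\le AT^{-1/2}\le A\exp(-aL^\iota),\qquad \lambda LH^m/p\le C(\log\log T)L^{1-\gamma}\to0 .$$

By Lemma 4, the process belongs to the class. Lemma 6 gives $P(\hat k=\bar k)\to1$. ∎

## References

Babii, A., Ghysels, E. and Striaukas, J. (2024). High-dimensional Granger causality tests with an application to VIX and news. *Journal of Financial Econometrics* 22.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

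Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2.

Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30.

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. *Annals of Statistics* 46.

Dedecker, J., Gouëzel, S. and Merlevède, F. (2018). Large and moderate deviations for bounded functions of slowly mixing Markov chains. *Stochastics and Dynamics* 18.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 62.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10.

Gao, Z. and Tsay, R. S. (2019). A structural-factor approach to modeling high-dimensional time series and space-time data. *Journal of Time Series Analysis* 40. arXiv:1808.06518.

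Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* 103.

Han, F. and Wu, W. B. (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.

Hill, J. B. (2025). Max-laws of large numbers for weakly dependent high dimensional arrays with applications. arXiv:2505.22423.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* 52.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications* 20.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Annals of Probability* 31.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5.

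Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Annals of Statistics* 45.
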